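# The Hidden Manifold as an Attractor of Modern Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the attractors of a Modern Hopfield Network that stores exponentially many structured patterns. For patterns that are Lipschitz images of Gaussian vectors, we prove that every local minimum of the energy is close to a stored pattern or to an approximate critical point of the sample-averaged energy. For the hidden manifold model with a small ratio of latent to ambient dimension, we compute the whole energy landscape, up to errors that vanish with this ratio. With the sign activation and an inverse temperature above an explicit value, we obtain three critical loads in closed form. Below the first, all local minima are memories. Above the second, a smoothed copy of the entire manifold is an attractor. Above the third, the memories disappear and this attractor captures almost every trajectory.

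## 1 Introduction

The theory of associative memory grew out of the network of Hopfield (1982), whose capacity is proportional to the number $N$ of neurons (Amit et al., 1985). Steeper interactions raise the capacity to a power of $N$ (Krotov and Hopfield, 2016) and even to an exponential (Demircigil et al., 2017; Ramsauer et al., 2021). For the last of these models, the Modern Hopfield Network (MHN), Lucibello and Mézard (2024) located the retrieval threshold by comparing one pattern with a Random Energy Model (REM) formed by the others. Achilli et al. (2025) used replicas to carry this computation over to the Hidden Manifold Model (HMM) of Goldt et al. (2020). They also proposed that, with enough patterns, the manifold itself becomes the only attractor, and supported this with a calculation for infinitely many patterns on a linear manifold. They left open what happens at exponential loads beyond the retrieval threshold.

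As Lucibello and Mézard point out, the REM argument applies to one configuration chosen independently of the competing patterns. Attractors are not chosen in this way. In this paper we control all configurations at once, with the following results.

- For any Lipschitz generative model, the signal-to-noise approximation holds uniformly. Every local minimum is near a stored pattern or near an approximate critical point of the averaged energy (Theorem 1).
- On a linear manifold with Gaussian features and a fixed positive dimension ratio, a typical unseen pattern is far from all local minima, at every exponential load (Corollary 1).
- At small dimension ratio, the HMM energy is an explicit lower envelope of paraboloids (Theorem 2). For bounded odd monotone activations such as tanh, at large enough inverse temperature and load, there is an attractor that covers every latent direction (Theorem 3).
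- For the sign activation in the same regime, above an explicit inverse temperature, we find the exact load at which a smoothed copy of the manifold becomes an attractor, and the exact load at which it captures almost every trajectory (Theorem 4).

Retrieval of unseen examples was found with replicas in the pairwise random-features model (Negri et al., 2023; Kalaj et al., 2024), and observed numerically in diffusion models (Pham et al., 2025). For the MHN, Alemanno (2026) analyses one update on noisy copies of archetypes. Schimmenti and Ciarchi (2026) derive bifurcation criteria from the Gram matrix of the patterns. Biroli and Mézard (2024) study the corresponding kernel density estimator at a typical point. None of these works describes all the attractors at exponential load.

## 2 The Random Energy Model formalism, for all configurations at once

Given $P$ patterns $\xi^\mu\in\mathbb R^N$, let

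$$\psi(x)=\frac1\lambda\log\sum_{\mu=1}^P e^{\lambda x\cdot\xi^\mu},\qquad \bar\psi(x)=\mathbb E\,\psi(x).$$

For each $x$, this is the free energy of a REM (Derrida, 1981) with levels $x\cdot\xi^\mu$. It cannot concentrate uniformly in $x$, because one level is anomalously high when $x$ points at a pattern. We show that only a few levels can be anomalous at any $x$.

**Assumption L.** The patterns are $\xi^\mu=G(z^\mu)$, with $z^\mu$ i.i.d. standard Gaussian in $\mathbb R^D$. For a constant $C_0\ge1$, the map $G$ is $C_0$-Lipschitz, and

$$|G(0)|\le C_0\sqrt N,\qquad D\le C_0N,\qquad N\le P\le e^{C_0N},\qquad \lambda\ge 1/C_0 .$$

Here $|\cdot|$ is the Euclidean norm. Under this assumption, constants $C$ depend only on $C_0$. By Gaussian concentration there is $R=C\sqrt N$ such that $\mathbb E\max_\mu|\xi^\mu|\le R$, and $\max_\mu|\xi^\mu|\le R$ with probability at least $1-e^{-2N}$. Let $\mathcal B$ be the centred ball of radius $3R$.

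**Lemma 1.** *Under Assumption L there is a constant $A$ such that, with $t_j=AN\sqrt{(\log N)/j}$, the following holds for large $N$ with probability at least $1-e^{-N}$. All patterns have norm at most $R$, and for all $y\in\mathcal B$ and $1\le j\le N$,*

$$\sum_\mu\min\big\{1,\;e^{\lambda(y\cdot\xi^\mu-\bar\psi(y)-t_j-2)}\big\}<2j, \tag{1}$$

$$\psi(y)\ge\bar\psi(y)-C\sqrt{N\log N}. \tag{2}$$

*Proof.* Let $\psi_n$ be the free energy of $n$ patterns and $\bar\psi_n$ its mean. For $y\in\mathcal B$, $\psi_n(y)$ is an $L$-Lipschitz function of the latents, with $L=3RC_0$. Each of its tails is therefore at most $e^{-t^2/2L^2}$.

Fix $y$ and $j$, and put $Y_\mu=e^{\lambda(y\cdot\xi^\mu-\bar\psi(y)-t_j)}$. Then $\mathbb P(\sum_\mu Y_\mu\ge1)\le e^{-t_j^2/2L^2}$. Following Hoffmann-Jørgensen (1974), read the variables $\min\{1,Y_\mu\}$ in order, and close a block whenever its sum reaches 1. Each closed block has sum less than 2, so a total of at least $2j$ closes at least $j$ blocks. By the strong Markov property, this has probability at most $e^{-jt_j^2/2L^2}$.

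Next take $N$ disjoint groups of $n=\lfloor P/N\rfloor$ patterns. Since $\psi$ exceeds the free energy of each group,

$$\mathbb P\big(\psi(y)<\bar\psi_n(y)-t_N\big)\le e^{-Nt_N^2/2L^2}.$$

Since $P\le2Nn$, the bound on the expected maximum of $2N$ sub-Gaussian variables gives

$$\bar\psi\le\bar\psi_n+\lambda^{-1}\log 2N+L\sqrt{2\log 2N}.$$

Both failure probabilities are at most $e^{-A^2N\log N/C}$. A $1/R$-net of $\mathcal B$ has at most $e^{CN\log N}$ points, so for large $A$ we can take a union bound over the net and over $j$. When all patterns have norm at most $R$, the functions $\psi$, $\bar\psi$ and $y\mapsto y\cdot\xi^\mu$ are $R$-Lipschitz. Passing from the net to $\mathcal B$ then costs at most 2. ∎

## 3 Modern Hopfield Networks

The energy and the update rule are

$$E(x)=\tfrac12|x|^2-\psi(x),\qquad T(x)=x-\nabla E(x)=\sum_\mu p_\mu(x)\,\xi^\mu,$$

where $p_\mu(x)\propto e^{\lambda x\cdot\xi^\mu}$ are the attention weights. We call $x$ a *stable fixed point* if $T(x)=x$ and $\nabla^2E(x)\succeq0$. Every local minimum is one. Since $\nabla^2E=\mathrm{Id}-\lambda\,\mathrm{Cov}_p(\xi)$ (Ramsauer et al., 2021), a stable fixed point satisfies

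$$\mathrm{Var}_p(v\cdot\xi)\le\frac{|v|^2}{\lambda}\quad\text{for all }v,\qquad p_\mu\,|\xi^\mu-x|^2\le\frac1\lambda\quad\text{for all }\mu. \tag{3}$$

The second bound follows from the first with $v=\xi^\mu-x$. Convexity of $\psi$ also gives

$$E\big(x+t(T(x)-x)\big)\le E(x)-\tfrac t2|T(x)-x|^2,\qquad 0\le t\le1. \tag{4}$$

Lebesgue-almost every trajectory of $T$ converges to a stable fixed point. Indeed, a bounded gradient sequence of an analytic function that satisfies the descent condition (4) converges (Absil et al., 2005). Moreover, $T(x)$ depends only on the projection of $x$ onto the affine hull of the patterns, and the Jacobian of $T$ on this hull is invertible. For such a map, the points that converge to a fixed point with a Jacobian eigenvalue larger than 1 form a null set (Lee et al., 2019).

### 3.1 The signal-to-noise argument holds everywhere

Let $\bar E=\mathbb E\,E$ be the energy averaged over the stored patterns. Its gradient at $x$ is $x-\mathbb E\,T(x)$.

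**Theorem 1.** *Under Assumption L, for large $N$, the following holds with probability at least $1-e^{-N}$.*

*(a) For every $x\in\mathcal B$,*

$$\Big|E(x)-\min\Big\{\bar E(x),\ \min_\mu\big(\tfrac12|x|^2-x\cdot\xi^\mu\big)\Big\}\Big|\le C\sqrt{N\log N}.$$

*(b) Let $x$ be any stable fixed point, and let $d=\min_\mu|x-\xi^\mu|$. There is a point $x'$ such that*

$$|\nabla\bar E(x')|=2|x-x'|,\qquad d\,|x-x'|^2\le CN\sqrt{\log N}.$$

The natural scale of distances and gradients is $\sqrt N$. By (b), either $d$ is $O(N^{1/3}\log^{1/6}N)$, or both $|x-x'|$ and $|\nabla\bar E(x')|$ are. So a minimum that is not a memory must be an approximate fixed point of the mean update of a network built from independent data.

*Proof.* We work on the event of Lemma 1.

(a) The bound $\psi(x)\ge\max_\mu x\cdot\xi^\mu$ and (2) give one inequality. For the other, put $M=\max\{\bar\psi(x)+t_N+2,\ \max_\mu x\cdot\xi^\mu\}$. Then (1) with $j=N$ gives $\sum_\mu e^{\lambda(x\cdot\xi^\mu-M)}<2N$.

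(b) We use the proximal step of Brøndsted and Rockafellar (1965). Let $x'$ minimize $\bar\psi(y)-x\cdot y+\frac12|y-x|^2$ over $y$, and put $\delta=|x'-x|$. Then $\nabla\bar\psi(x')=2x-x'$, so $\nabla\bar E(x')=2(x'-x)$. Since $|x|\le R$ and $|\nabla\bar\psi|\le R$, we have $x'\in\mathcal B$ and $\delta\le2R$. Strong convexity gives

$$\bar\psi(x')+\delta^2\le\bar\psi(x)+x\cdot(x'-x). \tag{5}$$

Let $k=\min\{\lambda d^2,N\}$. If $k<4$, then $d\le C$ and the claim follows from $\delta\le2R$. Otherwise put $j=\lfloor k/4\rfloor$. By (3), every weight $p_\mu=p_\mu(x)$ is at most $1/k$. By (3) and Chebyshev's inequality, the set

$$S=\{\mu:(x'-x)\cdot(\xi^\mu-x)\ge-2\delta/\sqrt\lambda\}$$

has weight at least $3/4$. For $\mu\in S$,

$$e^{\lambda x'\cdot\xi^\mu}\ge p_\mu e^{\lambda W},\qquad W=\psi(x)+x\cdot(x'-x)-2\delta/\sqrt\lambda .$$

If $W\ge\bar\psi(x')+t_j+2+\lambda^{-1}\log k$, the sum in (1) at $y=x'$ is at least $\sum_{\mu\in S}kp_\mu\ge3k/4>2j$. This is impossible, so $W$ is smaller. Combining this with (2) and (5),

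$$\delta^2\le2\delta/\sqrt\lambda+t_j+C\sqrt{N\log N}.$$

Hence $\delta^2\le Ct_j$. Finally, $j\ge k/8\ge d^2/C$, because $d\le2R$. ∎

### 3.2 Patterns on a linear manifold

In the HMM, $\xi^\mu=\sigma(Fz^\mu/\sqrt D)$, where $F\in\mathbb R^{N\times D}$ has i.i.d. standard Gaussian entries and $\sigma$ acts entrywise. We write $P=\lceil e^{\alpha N}\rceil$ and $\alpha_D=D/N$. For Lipschitz $\sigma$ and any positive limit of $\alpha_D$, Assumption L holds conditionally on a typical $F$. Theorem 1 therefore covers the linear, ReLU and tanh activations.

For linear $\sigma$ and infinitely many patterns, Achilli et al. (2025) obtain an update proportional to $FF^\top x$. This is a multiple of a projection when the columns of $F$ are orthogonal and of equal length. For Gaussian features at a positive dimension ratio they are not, and the conclusion changes.

**Corollary 1.** *Let $\sigma(u)=u$, fix $\alpha,\lambda>0$, and let $\alpha_D$ have a finite positive limit. There is $c>0$ such that, with probability tending to one, no stable fixed point lies within $c\sqrt N$ of an independent pattern $\xi$.*

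*Proof.* The patterns have law $\mathcal N(0,\Sigma)$ with $\Sigma=FF^\top/D$. Thus $\bar\psi(y)$ depends only on $y\cdot\Sigma y$, and $\nabla\bar\psi(y)$ is a multiple of $\Sigma y$.

A positive fraction of the eigenvalues of $\Sigma$ is bounded below. The Gaussian small-ball bound and a union bound then show that all stored patterns are at distance at least $c_1\sqrt N$ from $\xi$, for some $c_1>0$. Suppose that a stable fixed point lies within $c\sqrt N$ of $\xi$, with $c<c_1/2$. Theorem 1(b) gives $x'$ with $|x'-\xi|\le(c+o(1))\sqrt N$, at distance $o(\sqrt N)$ from the line spanned by $\Sigma x'$.

However, the cosine of the angle between $\xi$ and $\Sigma\xi$ tends to $M_2/\sqrt{M_1M_3}$, where the $M_k$ are the moments of the Marchenko–Pastur law. This ratio is less than 1, because the law has a continuous part. Since $\Sigma$ has bounded norm, this is a contradiction for small $c$. ∎

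### 3.3 Patterns from the Hidden Manifold Model

We now take the latent dimension to be much smaller than the ambient one. The natural parameters are

$$a=\alpha/\alpha_D,\qquad \ell=\lambda/\alpha_D,$$

which we keep fixed and positive. Thus $P=\lceil e^{aD}\rceil$. From here on we rescale the latents to $z^\mu\sim\mathcal N(0,\mathrm{Id}/D)$, so that $\xi^\mu=\sigma(Fz^\mu)$. We put $\mathcal E=\ell E/N$ and $\langle x,y\rangle=x\cdot y/N$, and measure distances in $\mathbb R^N$ with the associated norm $\|\cdot\|$. The letters $g,h$ denote independent standard Gaussian variables.

We say that a statement with tolerance $\varepsilon$ holds **at small $\alpha_D$** if, for every sufficiently small $\varepsilon>0$, there is $\alpha_0>0$ such that its probability tends to one as $D\to\infty$, uniformly in $N\ge D/\alpha_0$. This covers both the proportional limit with a small fixed ratio and the limit $1\ll D\ll N$.

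A cloud of latents with centre $m\in\mathbb R^D$ and total variance $V>0$ defines a *prototype*

$$X(m,V)=\sigma_V(Fm),\qquad \sigma_V(u)=\mathbb E\,\sigma(u+\sqrt V g).$$

With $b=|m|$, its entropic cost and its free entropy are

$$I(b,V)=\tfrac12\big(b^2+V-1-\log V\big),\qquad \mathcal F(b,V)=\tfrac\ell2\,\mathbb E\,\sigma_V(bh)^2-I(b,V).$$

**Theorem 2.** *Let $\sigma$ be continuous almost everywhere, with at most linear growth, and fix $R_0>0$. At small $\alpha_D$, for all $\|x\|\le R_0$ simultaneously, $\mathcal E(x)$ is within $\varepsilon$ of the smaller of*

$$\min_\mu\Big[\tfrac\ell2\|x-\xi^\mu\|^2-\tfrac\ell2\|\xi^\mu\|^2\Big]$$

*and*

$$\min_{I(|m|,V)\le a}\Big[\tfrac\ell2\|x-X(m,V)\|^2-a-\mathcal F(|m|,V)\Big].$$

The proof is in Appendix A. The landscape has one paraboloid for each stored pattern, and one for each prototype whose cost is covered by the load. Mixtures of patterns or of prototypes add nothing at this order. The depth of a prototype does not depend on the direction of $m$, which is what allows a whole manifold to be attractive.

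## 4 Generalization in Modern Hopfield Networks

We call $\mathcal A$ an *attractor* if $\mathcal A=\bigcap_{n\ge0}T^n(U)$ for a nonempty compact set $U$ that $T$ maps into its own interior. Then $T(\mathcal A)=\mathcal A$, and $\mathcal A$ attracts all of $U$.

### 4.1 Saturating activations

Let $\Theta^*$ be the set of maximizers of $\mathcal F$ on $\{b\ge0,\ I\le a\}$, and put

$$\mathcal M=\{X(bw,V):\ (b,V)\in\Theta^*,\ |w|=1\}.$$

**Theorem 3.** *Let $\sigma$ be odd and nondecreasing, with $|\sigma|\le1$. Suppose that $\ell\,(\mathbb E\,g\sigma(g))^2>1$ and $a\ge\ell/2$. Then $b>0$ on $\Theta^*$. At small $\alpha_D$, there is an attractor $\mathcal A$ contained in the $\varepsilon$-neighbourhood of $\mathcal M$, with the following property. For every unit vector $w\in\mathbb R^D$, it contains a point within $\varepsilon$ of $X(bw,V)$ for some $(b,V)\in\Theta^*$.*

The proof is in Appendix B. The prototype $X(bw,V)$ has the same signs as $Fw$, so the attractor represents every latent direction, seen or unseen.

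The activation matters. For linear $\sigma$, $\mathcal F=\frac12(\ell-1)b^2-I(0,V)$. This has a local maximum with $b>0$ only at $\ell=1$, where it is flat in $b$. That is the case of the projection found by Achilli et al. (2025).

### 4.2 Binary patterns: the phase diagram

For $\sigma=\mathrm{sign}$ the thresholds can be computed exactly. Put

$$\kappa=\frac{2\ell}{\pi}=\frac{2\lambda}{\pi\alpha_D},\qquad q=\frac{\kappa^2-1}{\kappa^2+1},$$

and assume $\kappa>1$. For $|m|<1$ we write $X(m)=X(m,1-|m|^2)$. In this case we define the smoothed manifold, at every load, by

$$\mathcal M=\{X(\sqrt q\,w):|w|=1\}=\Big\{\mathrm{erf}\big(\tfrac12\sqrt{\kappa^2-1}\;Fw\big):|w|=1\Big\}.$$

The three critical loads are

$$\begin{aligned}
a_g&=\tfrac12\log\tfrac{1+\kappa^2}{2},\\
a_m&=a_g+\kappa\big(\arcsin\sqrt q-\arcsin q\big),\\
a_1&=\tfrac12\log(1+\kappa^2)+\kappa\arctan(1/\kappa).
\end{aligned}$$

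They satisfy $0<a_g<a_m<a_1$. For $0<r\le1$, let $B(r)$ be the maximizer on $(-1,1)$ of

$$\rho\mapsto\kappa\arcsin(r\rho)+\tfrac12\log(1-\rho^2). \tag{6}$$

**Theorem 4.** *Let $\sigma=\mathrm{sign}$ and $\kappa>1$. The following statements hold at small $\alpha_D$.*

*(i) Every stable fixed point is within $\varepsilon$ of a stored pattern or of $\mathcal M$. If $a<a_g$, every stable fixed point is within $\varepsilon$ of a stored pattern.*

*(ii) Let $\xi^0=\mathrm{sign}(Fw)$ be an unseen pattern, with $w$ an independent uniform unit vector. Form a cue $x_0$ by flipping each bit independently with a fixed probability $f<1/2$, and put $\kappa_0=(1-2f)\kappa$. Suppose that $a>\max\{a_g,\frac12\log(1+\kappa_0^2)\}$. Then, for each fixed $t\ge1$,*

$$\|T^t(x_0)-X(\rho_tw)\|\le\varepsilon,\qquad \rho_1=\frac{\kappa_0}{\sqrt{1+\kappa_0^2}},\quad\rho_{t+1}=B(\rho_t),$$

*and $\rho_t\to\sqrt q$ as $t\to\infty$. The vector $\mathrm{sign}\,T^t(x_0)$ differs from $\xi^0$ in at most $\varepsilon N$ bits. Every stored pattern differs from $\xi^0$ in at least $(\frac1\pi\arcsin e^{-a}-\varepsilon)N$ bits.*

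*(iii) If $a>a_m$, there is an attractor $\mathcal A$ within Hausdorff distance $\varepsilon$ of $\mathcal M$. If $a<a_m$, no set $S$ with $T(S)\subset S$ is within Hausdorff distance $\varepsilon$ of $\mathcal M$.*

*(iv) If $a<a_1$, every stored pattern has a local minimum within distance $\varepsilon$. If $a>a_1$, the attractor in (iii) can be chosen to contain all stable fixed points, and almost every trajectory converges to one of its points.*

The proof is in Appendix C. The phases are as follows.

| Load | Memories | Smoothed manifold $\mathcal M$ |
|---|---|---|
| $a<a_g$ | all stable | has no stable fixed point nearby |
| $a_g<a<a_m$ | all stable | is approached by sufficiently noisy unseen cues, but is not invariant |
| $a_m<a<a_1$ | all stable | is an attractor |
| $a>a_1$ | none | captures almost every trajectory |

For example, $\kappa=2$ gives $a_g\approx0.46$, $a_m\approx0.94$ and $a_1\approx1.73$. In the original variables, the thresholds are $\alpha_Da_g$, $\alpha_Da_m$ and $\alpha_Da_1$. The last is the retrieval capacity, here proved for all patterns at once. Since $a_m<a_1$, the network acquires the manifold strictly before it loses its memories.

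## 5 Conclusions

For Lipschitz generative models, the stability of a fixed point forces a choice. Either the point is close to one stored pattern, or its attention is spread so widely that it reflects the data distribution rather than the sample. For the sign HMM at small dimension ratio and $\kappa>1$, states of the second kind form a smoothed copy of the manifold. This establishes the generalization limit proposed by Achilli et al. (2025), at an explicit exponential load. For patterns of equal norm, $e^{-\lambda E}$ is proportional to the empirical density of a diffusion model at noise variance $1/\lambda$, so Theorem 4 also locates the modes of that density.

Three limitations remain. The explicit formulas require small $\alpha_D$, and we have not proved the replica formula for the capacity at general $\alpha_D$. The attractor $\mathcal A$ need not consist of fixed points, so a trajectory may drift along it over long times. Finally, for $a_g<a<a_m$ we follow unseen cues for any fixed number of steps, but we do not prove that exact local minima exist near $\mathcal M$.

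## A Computation of the landscape with HMM patterns

### A.1 Typical latents and features

For a unit vector $w$, put $\theta_w(z)=(w\cdot z,\ |z|^2-(w\cdot z)^2)$. We extend $I$ to negative $b$ by the same formula, and set $I(b,0)=+\infty$.

**Lemma 2.** *There are $c>0$ and events $\Omega_D$ for the latents, with probability tending to one, such that along any sequence of samples in $\Omega_D$ with $D\to\infty$:*

*(a) $c\le|z^\mu|^2\le1/c$ for all $\mu$, and the cosine between any two distinct latents is at most $1-c$.*

*(b) For fixed $\theta$, any unit vectors $w=w_D$ and any $r_D\to0$, let $n_D=\#\{\mu:|\theta_w(z^\mu)-\theta|\le r_D\}$. Then $n_D=O(1)$ if $I(\theta)>a$, and $n_D\le e^{D(a-I(\theta)+o(1))}$ if $I(\theta)\le a$.*

*(c) If $I(\theta)<a$, then $n_D\ge e^{D(a-I(\theta)-o(1))}$ for a suitable $r_D\to0$.*

*Part (b) also holds for the normalized latents $z^\mu/|z^\mu|$, with $\theta$ on the curve $b^2+V=1$.*

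*Proof.* Part (a) is a union bound over patterns and pairs.

For fixed $w$, the coordinates of $\theta_w(z)$ are independent, with laws $\mathcal N(0,1/D)$ and $\chi^2_{D-1}/D$. The number of patterns with $\theta_w$ in an open disc $\Delta$ is therefore binomial, with mean $e^{D(a-\inf_\Delta I+o(1))}$.

If the exponent is negative, the probability of finding at least $M$ patterns is at most the $M$-th power of the mean. If it is positive, the count is within a factor 2 of its mean, except with doubly exponentially small probability. For a large constant $M$, both bounds survive a union bound over a net of directions with any fixed mesh, since such a net has $e^{O(D)}$ points.

By (a), $\theta_w(z^\mu)$ is uniformly Lipschitz in $w$. Apply the bounds to all rational discs and meshes, and choose $\Omega_D$ by a diagonal argument. Shrinking the discs to $\theta$ gives (b) and (c). For normalized latents the proof is the same, because $w\cdot z$ has rate function $-\frac12\log(1-b^2)=I(b,1-b^2)$. ∎

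Let $\mathcal G_\eta$ be the event that:

- $F^\top F/N$ is within $\eta$ of the identity in operator norm;
- for every intersection of three half-spaces of $\mathbb R^D$, the fraction of rows $F_i$ that it contains is within $\eta$ of its Gaussian measure.

These intersections have VC dimension $O(D)$. By the VC inequality and the singular value bounds for Gaussian matrices (Vershynin, 2018), there is $\alpha_0(\eta)>0$ such that $\mathbb P(\mathcal G_\eta)\to1$, uniformly in $N\ge D/\alpha_0(\eta)$.

If a statement failed at small $\alpha_D$, it would thus fail along a deterministic sequence of samples in $\Omega_D\cap\mathcal G_\eta$, with $D\to\infty$ and $\eta\to0$. **In all the appendices we work along such a sequence**, and pass to subsequences freely.

Let $u_1,u_2,u_3\in\mathbb R^D$ be any sequences whose Gram matrix converges to $Q$. By the definition of $\mathcal G_\eta$, the empirical law of $(F_i\cdot u_1,F_i\cdot u_2,F_i\cdot u_3)$ converges weakly to $\mathcal N(0,Q)$, together with its second moments. Hence the empirical mean of a function with quadratic growth converges, provided that the function is continuous almost everywhere for the limit law. We call this the *averaging property*. It is uniform, since the sequences are arbitrary.

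Write $X(z,0)=\sigma(Fz)$. Let $\mathcal K(s,s',c)=\mathbb E\,\sigma(U)\sigma(U')$, for centred jointly Gaussian variables with variances $s,s'>0$ and covariance $c$. This function is continuous. With $s=|m|^2+V$ and $s'=|m'|^2+V'$, the averaging property gives

$$\langle X(m,V),X(m',V')\rangle=\mathcal K(s,s',m\cdot m')+o(1), \tag{7}$$

$$\tfrac1NF^\top X(m,V)=\gamma(s)\,m+o(1),\qquad\gamma(s)=\mathbb E\big[g\,\sigma(\sqrt s\,g)\big]/\sqrt s. \tag{8}$$

Both hold uniformly when $s,s'$ stay in a compact subset of $(0,\infty)$ and each of $V,V'$ is zero or bounded below. In particular, by (7), a prototype depends continuously on its parameters, uniformly up to $o(1)$.

### A.2 Pure clouds

We reduce the partition function to sets of patterns with concentrated overlaps, in the spirit of the mean-field approximations of Chatterjee and Dembo (2016) and Eldan (2018).

Call a sequence $\nu$ of probability measures on the patterns *pure* if $|z^\mu|^2\to s$ uniformly on its support and $\mathrm{Cov}_\nu(z)\to0$ in operator norm. Write $\mathbb E_\nu z=|m|w$ with $|w|=1$ and $|m|\to b$, and put $\theta=(b,V)$ with $V=s-b^2$.

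**Lemma 3.**

*(a) If $\nu$ is pure, then $\theta_w(z)\to\theta$ in $\nu$-probability. If also $V>0$, then $\|\mathbb E_\nu\xi-X(bw,V)\|\to0$.*

*(b) If $|z^\mu|^2\to s$ uniformly on the support of $\nu$, there is a pure sequence $\nu'\le e^{C\sqrt D}\nu$.*

*Proof.* (a) The first claim is Chebyshev's inequality. For independent samples $z,z'$ from $\nu$, both $z\cdot z'$ and $bw\cdot z$ tend to $b^2$ in probability. By (7), the three quantities

$$\|\mathbb E_\nu\xi\|^2,\qquad\langle\mathbb E_\nu\xi,X(bw,V)\rangle,\qquad\|X(bw,V)\|^2$$

all tend to $\mathcal K(s,s,b^2)$. This proves the second claim.

(b) Put $t=\sqrt D$, and let $y$ maximize $t^{-1}\log\mathbb E_\nu e^{ty\cdot z}-\frac12|y|^2$. Take $\nu'\propto e^{ty\cdot z}\nu$. The first-order condition is $y=\mathbb E_{\nu'}z$. So $y$ is bounded, and $\nu'\le e^{Ct}\nu$. The second-order condition is $\mathrm{Cov}_{\nu'}(z)\preceq\mathrm{Id}/t$. ∎

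By (a), if all the weights of a pure cloud are at most $\omega$, then the count $n_D$ of Lemma 2 at its parameters is at least $1/(2\omega)$, for a suitable $r_D\to0$.

### A.3 Proof of Theorem 2

Put $\Psi(x)=D^{-1}\log\sum_\mu e^{\ell D\langle x,\xi^\mu\rangle}$, so that $\mathcal E=\frac\ell2\|x\|^2-\Psi$. By (7), $\|X(m,V)\|^2=\mathbb E\,\sigma_V(|m|h)^2+o(1)$. Completing the squares, we must show that for every bounded sequence $x$,

$$\Psi(x)=\max\Big\{\max_\mu\ell\langle x,\xi^\mu\rangle,\ \max_{I(|m|,V)\le a}\big[a-I(|m|,V)+\ell\langle x,X(m,V)\rangle\big]\Big\}+o(1). \tag{9}$$

*Upper bound.* Sort the patterns into $O(D^2)$ cells, according to the values of $\langle x,\xi^\mu\rangle$ and $|z^\mu|^2$ to precision $1/D$. Some cell $S$, on which $\langle x,\xi^\mu\rangle=\phi+o(1)$, satisfies

$$\Psi(x)\le\ell\phi+D^{-1}\log|S|+o(1).$$

Apply Lemma 3(b) to the uniform measure on $S$. We get a pure cloud $\nu'$ with parameters $w$ and $\theta=(b,V)$, whose weights are at most $e^{o(D)}/|S|$. So $|S|\le e^{o(D)}n_D$.

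If $I(\theta)>a$, Lemma 2(b) gives $|S|=e^{o(D)}$. Then $\Psi(x)$ is at most the first term of (9), up to $o(1)$. If $I(\theta)\le a$, it gives $D^{-1}\log|S|\le a-I(\theta)+o(1)$. Also, by Lemma 3(a),

$$\phi=\langle x,\mathbb E_{\nu'}\xi\rangle+o(1)=\langle x,X(bw,V)\rangle+o(1).$$

Then $\Psi(x)$ is at most the second term, up to $o(1)$.

*Lower bound.* The bound by the first term is immediate. By compactness and continuity, it suffices to treat the second term for a fixed $\theta=(b,V)$ with $b\ge0$ and $I(\theta)<a$, and arbitrary unit vectors $w$.

Apply Lemma 3(b) to the uniform measure on the patterns counted in Lemma 2(c). This gives a pure cloud $\nu'$ with $s=b^2+V$ and weights at most $e^{-D(a-I(\theta)-o(1))}$. Its mean $m'$ satisfies $w\cdot m'\to b$, so $b'=\lim|m'|\ge b$. On the other hand, the bound on the weights and Lemma 2(b) force

$$I(b',s-b'^2)\le I(b,s-b^2).$$

At fixed $s$, the cost is strictly increasing in $b\ge0$. Hence $b'=b$ and $m'-bw\to0$.

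The Shannon entropy of $\nu'$ is at least $D(a-I(\theta)-o(1))$. Gibbs' variational inequality and Lemma 3(a) now give

$$\Psi(x)\ge a-I(\theta)+\ell\langle x,X(bw,V)\rangle-o(1).\qquad\blacksquare$$

Call the patterns and prototypes in (9) the *centres*. The formula also determines the update.

**Lemma 4.** *Let $x$ be bounded. Suppose that every sequence of centres that attains the maximum in (9) up to $o(1)$ is at distance $o(1)$ from $c^*$. Then $\|T(x)-c^*\|\to0$.*

*Proof.* Let $\delta\to0$ be a positive bound for the error in (9) on a ball containing a unit neighbourhood of $x$. Put $t=\sqrt\delta$, and let $v$ be a unit vector along $T(x)-c^*$. Let $c$ be a maximizing centre at $x+tv$. It is then an $O(t)$-maximizer at $x$, so $\|c-c^*\|\to0$. By convexity and (9),

$$\ell t\langle T(x),v\rangle\le\Psi(x+tv)-\Psi(x)\le\ell t\langle c,v\rangle+2\delta.$$

Hence $\|T(x)-c^*\|\le\|c-c^*\|+2\sqrt\delta/\ell\to0$. ∎

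## B Construction of the manifold attractor

Let $\Theta^*$ and $\mathcal M$ be as in Section 4.1. Let $\mathcal F^*$ be the value of $\mathcal F$ on $\Theta^*$, and put $e_0=-a-\mathcal F^*$.

**Proposition 1.** *Let $\sigma$ be bounded, nondecreasing and nonconstant. Suppose that $b>0$ on $\Theta^*$, and that for a fixed $c>0$,*

$$\tfrac\ell2\|x\|^2-\ell\langle x,\xi^\mu\rangle\ge e_0+c\qquad\text{for all }x\in\mathcal M\text{ and all }\mu. \tag{10}$$

*Then an attractor with the properties in Theorem 3 exists for large $D$. It contains every fixed point at distance $o(1)$ from $\mathcal M$.*

*Proof.* Fix a small radius $r>0$.

*An energy barrier.* Theorem 2 gives $\mathcal E\le e_0+o(1)$ on $\mathcal M$. Let $x$ be at distance exactly $r$ from $\mathcal M$. For small $r$, (10) shows that the paraboloid of each stored pattern is at least $e_0+c/2$ at $x$.

For a prototype there are two cases. If its parameters are close enough to $\Theta^*$, it lies within $r/2$ of $\mathcal M$, and its paraboloid at $x$ is at least $e_0+\ell r^2/8$. Otherwise $\mathcal F$ is smaller than $\mathcal F^*$ by a fixed amount. Hence $\mathcal E(x)\ge e_0+c'$, with $c'>0$ independent of $D$.

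*A trapping region.* By Sard's theorem, choose a regular value $e$ of $\mathcal E$ in $(e_0+c'/3,\ e_0+2c'/3)$. Let

$$U=\{x:\ \mathrm{dist}(x,\mathcal M)\le r,\ \mathcal E(x)\le e\}.$$

For $x\in U$, (4) shows that $\mathcal E\le e$ on the segment from $x$ to $T(x)$. This segment cannot reach distance $r$ from $\mathcal M$, so it lies in $U$. Also $\mathcal E(T(x))<e$, because either $\mathcal E(x)<e$ or $\nabla\mathcal E(x)\ne0$.

Thus $T$ maps $U$ into its interior, and $\mathcal A=\bigcap_nT^n(U)$ is an attractor. The set $U$ contains all points at distance $o(1)$ from $\mathcal M$, and every fixed point in $U$ belongs to $\mathcal A$.

*Every direction is covered.* Put $\Pi(x)=F^\top x/|F^\top x|$. The coefficient $\gamma$ in (8) is positive, because $\sigma$ is nondecreasing and nonconstant. So $\Pi$ is continuous on $U$, and for $(b,V)\in\Theta^*$,

$$\|x-X(bw,V)\|\le r\quad\Longrightarrow\quad|\Pi(x)-w|\le Cr. \tag{11}$$

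Fix $(b,V)\in\Theta^*$, and consider the maps

$$H_n(w)=\Pi\big(T^n(X(bw,V))\big)$$

from the unit sphere of $\mathbb R^D$ to itself. By (11), $H_0$ is homotopic to the identity. The segments from $x$ to $T(x)$ give a homotopy from $H_n$ to $H_{n+1}$. Each $H_n$ therefore has degree one, and is onto.

For any $w$, the compact sets $T^n(U)\cap\Pi^{-1}(w)$ are thus nonempty and nested. Their intersection contains a point $x\in\mathcal A$. This point is within $r$ of some $X(b'w',V')$ with $(b',V')\in\Theta^*$, and $|w'-w|\le Cr$ by (11). For small enough $r$, it is within $\varepsilon$ of $X(b'w,V')$. ∎

*Proof of Theorem 3.* Since $\sigma$ is odd, $\mathcal F(0,V)\le0$. Also $\sigma_1'(0)=\mathbb E\,g\sigma(g)$, so

$$\mathcal F(b,1)=\tfrac12b^2\big[\ell(\mathbb E\,g\sigma(g))^2-1\big]+o(b^2)>0$$

for small $b>0$. Hence $\mathcal F^*>0$, and $b>0$ on $\Theta^*$. Since $\|\xi^\mu\|\le1$, the left side of (10) is at least $-\ell/2\ge-a=e_0+\mathcal F^*$. Proposition 1 applies. ∎

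## C The phase diagram for the sign activation

### C.1 The reduced formulas

The patterns depend only on the directions of the latents, so we normalize them to $|z^\mu|=1$ and write $\xi^\mu=X(z^\mu)$. The prototype $X(m,V)$ depends only on $m/\sqrt{|m|^2+V}$. At a fixed value of this vector, the cost is smallest when $|m|^2+V=1$.

So we may restrict the prototypes in (9) to $X(m)$ with

$$|m|\le\rho_*=\sqrt{1-e^{-2a}},$$

at cost $-\frac12\log(1-|m|^2)$. For all patterns and prototypes, (7) becomes

$$\ell\langle X(m),X(m')\rangle=\kappa\arcsin(m\cdot m')+o(1). \tag{12}$$

With $\rho=|m|$, the free entropy is $\frac\kappa2\arcsin\rho^2+\frac12\log(1-\rho^2)$. Its unique maximum on $[0,1)$ is at $\rho^2=q$, where the cost is $a_g$. For $a>a_g$, the two definitions of $\mathcal M$ therefore agree.

The derivative of (6) has the sign of

$$\kappa r-\frac{\rho\sqrt{1-r^2\rho^2}}{1-\rho^2}.$$

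The fraction is negative for $\rho<0$. On $[0,1)$ it increases from 0 to infinity, since it equals

$$\frac{\rho}{\sqrt{1-\rho^2}}\cdot\sqrt{\frac{1-r^2\rho^2}{1-\rho^2}}.$$

So (6) is strictly unimodal, and $B$ is well defined, continuous and increasing. Setting $\rho=r$ shows that $B(r)-r$ has the sign of $q-r^2$. Hence the iterates of $B$ converge monotonically to $\sqrt q$. Also $B(1)=\kappa/\sqrt{1+\kappa^2}$.

Define

$$J(r)=\min_{0\le\rho<1}\Big[\kappa\big(\arcsin r-\arcsin(r\rho)\big)-\tfrac12\log(1-\rho^2)\Big].$$

The minimum is attained at $B(r)$, which gives $J(\sqrt q)=a_m$ and $J(1)=a_1$. The bracket is strictly increasing in $r$, so $a_m<a_1$.

At a stored pattern, the prototype term in (9) is at most $\ell+a-a_1+o(1)$. If $a>a_1$, then $B(1)<\rho_*$ and this value is attained. Thus

$$\Psi(\xi^\mu)\ge\ell+a-a_1-o(1)\qquad\text{for }a>a_1. \tag{13}$$

### C.2 Stable fixed points: proof of (i)

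Let $x$ be a stable fixed point with attention $p$. In the present units, (3) reads

$$\mathrm{Var}_p\langle v,\xi\rangle\le\frac{\|v\|^2}{\ell D},\qquad p_\mu\|\xi^\mu-x\|^2\le\frac1{\ell D}. \tag{14}$$

Along a subsequence, one of two cases holds.

*Case 1: some weight $p_\mu$ is bounded below.* Then $\|x-\xi^\mu\|\to0$ by (14). Moreover,

$$\Psi(x)=\ell\langle x,\xi^\mu\rangle-D^{-1}\log p_\mu=\ell+o(1).$$

Since $\Psi$ is $\ell$-Lipschitz, (13) excludes this case when $a>a_1$.

*Case 2: $\max_\mu p_\mu\to0$.* By (8), $\langle Fu,\xi^\mu\rangle=\sqrt{2/\pi}\,u\cdot z^\mu+o(1)$, uniformly in $\mu$ and in unit vectors $u$. Taking $v=Fu$ in (14) shows that $p$ is pure. Let $w$ and $(\rho,V)$, with $V=1-\rho^2$, be its parameters.

At least half of the attention lies on patterns with $w\cdot z^\mu=\rho+o(1)$. Their number diverges, since the weights tend to zero. Lemma 2(b) gives $\rho\le\rho_*$, and Lemma 3(a) gives $x=X(\rho w)+o(1)$. We show that $\rho^2=q$.

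*The inequality $\rho^2\le q$.* Counting the same patterns with Lemma 2(b), and using (12),

$$\Psi(x)\le a+\tfrac12\log(1-\rho^2)+\kappa\arcsin\rho^2+o(1).$$

Compare this with the lower bound in (9) given by the prototypes in direction $w$. If $\rho>0$, we find that $\rho$ maximizes (6), with $r=\rho$, on $[0,\rho_*]$. Unimodality gives $\rho\le B(\rho)$, that is, $\rho^2\le q$. For $\rho=0$ this is trivial.

*The inequality $\rho^2\ge q$.* For $u\perp w$, let $v(u)\in\mathbb R^N$ have entries $\sigma_V'(\rho F_i\cdot w)\,F_i\cdot u$. Here $\sigma_V'(y)=\sqrt{2/(\pi V)}\,e^{-y^2/2V}$ is bounded. Put

$$\tau=\mathbb E\,\sigma_V'(\rho h)^2=\frac{2}{\pi\sqrt{1-\rho^4}}.$$

By the averaging property, uniformly in unit vectors $u\perp w$,

$$\|v(u)\|^2\to\tau,\qquad\langle v(u),x\rangle\to0.$$

With $p$-probability tending to one, $z^\mu=\rho w+\sqrt V u^\mu+o(1)$ for a unit vector $u^\mu\perp w$. For these patterns,

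$$\langle v(u^\mu),\xi^\mu\rangle\to\mathbb E\big[\sigma_V'(\rho h)\,g\,\mathrm{sign}(\rho h+\sqrt Vg)\big]=\sqrt V\,\tau.$$

Let $e_1,\dots,e_{D-1}$ be an orthonormal basis of $w^\perp$. Since $v$ is linear in $u$,

$$\sum_j\langle v(e_j),\xi^\mu-x\rangle^2\ge\langle v(u^\mu),\xi^\mu-x\rangle^2 .$$

Averaging over $p$ and applying (14),

$$V\tau^2-o(1)\le\sum_j\mathrm{Var}_p\langle v(e_j),\xi\rangle\le\frac{\tau+o(1)}{\ell}.$$

Thus $\ell V\tau\le1$. This says that $\kappa^2(1-\rho^2)\le1+\rho^2$, which is $\rho^2\ge q$.

In Case 2, therefore, $x$ is at distance $o(1)$ from $\mathcal M$, and $\sqrt q\le\rho_*$. The last inequality is $a\ge a_g$. This proves (i). ∎

### C.3 Unseen cues: proof of (ii)

Since $w$ is independent of the stored latents, a union bound gives $\max_\mu w\cdot z^\mu\le\rho_*+\eta$ with probability tending to one. For small enough $\alpha_D$, we also have with probability tending to one

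$$|\langle x_0,c\rangle-(1-2f)\langle\xi^0,c\rangle|\le\eta\qquad\text{for all centres }c.$$

This follows from Hoeffding's inequality for the flips and a union bound over $e^{O(D)}$ vectors. These vectors are the patterns and a net of prototypes. A net suffices because $X(m)$ is Lipschitz on $|m|\le\rho_*$. We add these two events to $\mathcal G_\eta$.

At $x_0$, the prototype $X(m)$ has value

$$a+\tfrac12\log(1-|m|^2)+\kappa_0\arcsin(w\cdot m)+o(1)$$

in (9). The limiting function has its unique maximum at $m=\rho_1w$, and $\rho_1<\rho_*$ by the assumption on $a$. A stored pattern has value at most $\kappa_0\arcsin\rho_*+o(1)$. This is the value of the prototype $m=\rho_*w$, so it is below the maximum by a fixed amount. Lemma 4 gives $T(x_0)=X(\rho_1w)+o(1)$.

At a point $X(\rho_tw)+o(1)$, the same argument applies with the term $\kappa\arcsin(\rho_t\,w\cdot m)$. The maximizer is $B(\rho_t)w$. Its norm lies between $\rho_t$ and $\sqrt q$, and both are less than $\rho_*$. Induction gives the stated trajectory.

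The entries of $X(\rho_tw)$ have the signs of $\xi^0$, and their limiting law has no atom at zero. So only $o(N)$ signs of $T^t(x_0)$ are wrong. Finally, by (12), each stored pattern differs from $\xi^0$ in a fraction of the bits that is at least

$$\tfrac1\pi\arccos\rho_*-o(1)=\tfrac1\pi\arcsin e^{-a}-o(1).\qquad\blacksquare$$

### C.4 The two upper thresholds: proof of (iii) and (iv)

Let $a>a_m$. Then $\Theta^*=\{(\sqrt q,1-q)\}$ and $e_0=a_g-a-\frac\kappa2\arcsin q$. By (12), the left side of (10) is at least

$$\tfrac\kappa2\arcsin q-\kappa\arcsin\sqrt q-o(1)=e_0+(a-a_m)-o(1).$$

Proposition 1 applies. Since $\Theta^*$ is a single point, it gives an attractor within Hausdorff distance $\varepsilon$ of $\mathcal M$.

Let $a<a_m$, and consider the point $X(\sqrt q\,z^1)\in\mathcal M$. Up to $o(1)$, the values of the centres in (9) at this point are as follows:

- the pattern $\xi^1$ has value $\kappa\arcsin\sqrt q$;
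- every other pattern has value at most $\kappa\arcsin(\sqrt q\,(1-c))$, by Lemma 2(a);
- every prototype has value at most $a-a_g+\kappa\arcsin q<\kappa\arcsin\sqrt q$, because $B(\sqrt q)=\sqrt q$.

So $\xi^1$ wins by a fixed margin throughout a ball of fixed radius around this point. By Lemma 4, $T$ maps the ball to within $o(1)$ of $\xi^1$. But $\|\xi^1\|=1$, while the points of $\mathcal M$ have squared norm $\frac2\pi\arcsin q+o(1)$, which is bounded away from 1. For small $\varepsilon$, any set within Hausdorff distance $\varepsilon$ of $\mathcal M$ meets the ball, and so is not mapped into itself. This proves (iii).

Let $a<a_1$. At $\xi^\mu$, the centre $\xi^\mu$ has value $\ell$. The prototypes have value at most $\ell+a-a_1+o(1)$, and the other patterns at most $\kappa\arcsin(1-c)+o(1)$. The margin is fixed and uniform in $\mu$. For small $\varepsilon$, therefore,

$$\mathcal E(x)=\tfrac\ell2\|x-\xi^\mu\|^2-\tfrac\ell2+o(1)\qquad\text{whenever }\|x-\xi^\mu\|\le\varepsilon.$$

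The minimum over this ball is attained in its interior, and is a local minimum.

Finally, let $a>a_1$. Case 1 of Section C.2 is excluded, so every stable fixed point is at distance $o(1)$ from $\mathcal M$. By Proposition 1, it belongs to $\mathcal A$. Almost every trajectory converges to a stable fixed point (Section 3), which proves (iv). ∎
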